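# A RANDOMIZED ε-SUBGRADIENT ALGORITHM OF POLYNOMIAL COMPLEXITY FOR CONVEX FUNCTIONS ON ANALYTIC RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Grohs and Hosseini states that the accumulation points of their Riemannian ε-subgradient method are stationary. It gives no rate. We construct a randomized ε-subgradient method which keeps this conclusion almost surely, for every locally Lipschitz function with a bounded initial level set. If the function is geodesically convex and the metric is real analytic, the method reaches expected relative accuracy $\eta$ in dimension $n$ with $O((R/\varepsilon)\,n^{11}\log^{13}(n/\eta))$ units of work in expectation. Here $R$ bounds the diameter of the level set, $\varepsilon$ is a small fraction of a radius of analyticity, and $\varepsilon$ and a Lipschitz constant are inputs. A unit of work consists of one oracle call, a bounded number of geometric operations and $O(n^2)$ real arithmetic operations. The result covers the symmetric spaces, including positive-definite matrices.

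*Key words and phrases.* Riemannian manifolds, ε-subdifferential, geodesic convexity, ellipsoid method.

*AMS Subject Classifications:* 49J52, 65K05, 90C25, 90C60.

## 1. Introduction

We study the cost of minimizing a nonsmooth function on a Riemannian manifold to high accuracy, given only its values and subgradients. A model problem is total variation denoising of a signal with values in the positive-definite matrices.

In a linear space, Goldstein [9] obtained descent directions from the subgradients at all points of a ball of radius $\varepsilon$. Grohs and Hosseini [10] carried this construction to manifolds, using the derivative of the logarithm map to collect the subgradients in one tangent space. Their main result [10, Theorem 3.18] concerns a locally Lipschitz function with a bounded level set on a complete manifold. It states that their algorithm either stops or has only stationary accumulation points.

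For convex functions on a linear space much more is known. Every subgradient excludes a half-space, and the ellipsoid method finds an $\eta$-accurate solution with work polynomial in $n$ and $\log(1/\eta)$; see [11]. On a manifold the excluded regions have curved boundaries. Replacing these by hyperplanes introduces an error, which becomes decisive once the ellipsoid is thin. Criscitiello, Martínez-Rubio and Boumal [4] solved the case of constant curvature, where one chart straightens all geodesics. They posed the construction of an ellipsoid-like method on general manifolds as an open problem.

**Contributions.** We show that the transported subgradients of [10] give valid cuts with high probability, however thin the ellipsoid is, if they are sampled suitably and the metric is analytic. This leads to Theorem 3.9, which has two parts.

First, under the hypotheses of [10, Theorem 3.18], all accumulation points of our algorithm are almost surely stationary. This part comes from a standard random safeguard.

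Second, for a geodesically convex function and an analytic metric, expected relative accuracy $\eta$ costs
$$O\big((R/\varepsilon)\,n^{11}\log^{13}(n/\eta)\big)$$
units of work in expectation. The radius $\varepsilon$ does not depend on $\eta$. The bound holds from the starting point on, and the function need not be smooth, analytic or strongly convex. On a simply connected symmetric space with curvature in $[-\kappa^2,0]$, the factor $R/\varepsilon$ can be taken to be $O(1+\kappa R)$. To our knowledge this is the first bound for general Lipschitz convex functions, beyond constant curvature, in which both oracle calls and arithmetic are polynomial in $n$ and $\log(1/\eta)$.

The question in [4] asks for a deterministic method, for the first power of $\log(1/\eta)$, and for manifolds that need not be analytic. We do not obtain these three properties. We work in exact real arithmetic and have not optimized the exponents.

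**Previous Work.** The Riemannian subgradient method goes back to [8] and needs $O(\eta^{-2})$ calls on Lipschitz convex functions [18]. Without growth assumptions, the bounds for the bundle method of [7] are also polynomial in $1/\eta$. Rusciano [15] obtained a logarithmic number of oracle calls on Hadamard manifolds from a centerpoint theorem, but no efficient way to compute the query points. The method of [4] uses $O(n^2\log^2(1/\eta))$ calls in constant curvature, at a fixed radius. The interior-point methods of [12] need a self-concordant barrier for the problem at hand. For nonconvex functions, finite-time guarantees for Goldstein stationarity are polynomial in the inverse accuracy [5, 16], and nearly linear rates are known locally under additional structure [6].

Several of our tools are known. Shallow cuts are described in [11]. Bases of maximal determinant are due to Auerbach and are called barycentric spanners in [1]. Random averaging is used to produce Euclidean cuts in [13, 14]. The extension of Markov's inequality to analytic functions by polynomial approximation is classical, and the safeguard is random search [17].

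## 2. Preliminaries

Throughout, $M$ is a connected complete Riemannian manifold of dimension $n\ge2$; see [3] for the geometry we use. We write $i_M(x)$ for the injectivity radius and $i(N)=\inf_{x\in N}i_M(x)$. The symbol $|\cdot|$ denotes the Euclidean or Hermitian norm, and $\mathbb B_r$ is the closed ball of radius $r$ about $0\in\mathbb R^n$. The letter $C$ denotes absolute constants, and all constants in $O(\cdot)$ are absolute.

**Definition 2.1** (ε-subdifferential [10]). Let $f$ be locally Lipschitz, with Clarke subdifferential $\partial f$. For $\varepsilon<i_M(x)$,
$$\partial_\varepsilon f(x)=\operatorname{conv}\{d\exp_x^{-1}(y)\,g:\ \operatorname{dist}(x,y)\le\varepsilon,\ g\in\partial f(y)\}.$$
The point $x$ is *stationary* if $0\in\partial f(x)$.

**Definition 2.2** (Oracle, unit of work). An oracle call at $y$ returns $f(y)$ and $g(y)\in\partial f(y)$, where $g$ is a Borel selection equal to $\operatorname{grad}f$ almost everywhere. A *unit of work* allows one oracle call, one choice of an orthonormal basis of a tangent space, one evaluation each of $\exp_x$ and $d\exp_x^{-1}$, and $O(n^2)$ arithmetic operations. Square roots and draws of uniform or Gaussian variables count as arithmetic operations.

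We call $f$ *convex* on an open set $U$ if it is convex along every geodesic segment contained in $U$.

Given $x$, an orthonormal basis identifies $T_xM$ with $\mathbb R^n$. Let $G(z)$ be the matrix of the metric in the normal coordinates $z\mapsto\exp_xz$. Then $G(0)=I$, and $G(z)z=z$ by the Gauss lemma.

**Definition 2.3** (Analytic metric). The metric is *$\rho$-analytic* on $N\subset M$ if $i(N)\ge\rho$ and, for each $x\in N$, the matrix $G$ extends holomorphically to $\{z\in\mathbb C^n:|z|<\rho\}$ with $\|G(z)-I\|\le1/2$.

Section 4 shows that a real analytic metric has this property on every compact set, for some $\rho>0$. We record two standard facts in the form needed below.

**Lemma 2.4** (Markov's inequality). *Let $h$ be holomorphic near the disc $|s|\le2$ and real for real $s$. Suppose that $|h|\le m$ on $[0,1]$ and $|h|\le e^\ell m$ on the disc, where $\ell\ge1$. Then $|h'|\le C\ell^2m$ and $|h''|\le C\ell^4m$ on $[0,1]$.*

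*Proof.* Let $p$ be the Taylor polynomial of $h$ at $0$ of degree $D=\lceil4\ell\rceil$. By Cauchy's estimates, $h-p$ and its first two derivatives are bounded on $[0,1]$ by $e^\ell m\sum_{j>D}j^22^{-j}\le Cm$. Now apply Markov's inequality $\max_{[0,1]}|p'|\le2D^2\max_{[0,1]}|p|$ (see [2]) to $p$ and to $p'$. □

**Lemma 2.5** (Shallow cuts). *Let $\mathcal E=c+A\mathbb B_1$ with $A$ invertible, let $w\ne0$, and let $a\in c+\frac1{2n}A\mathbb B_1$. With $O(n^2)$ operations one can compute an ellipsoid $\operatorname{Cut}(\mathcal E,w)=c'+A'\mathbb B_1$ which contains $\{u\in\mathcal E:w\cdot u\le w\cdot a\}$ and satisfies*
$$0<|\det A'|\le e^{-1/(12n)}|\det A|.$$

*Proof.* Put $e=A^Tw/|A^Tw|$, $p=\frac{2n+1}{2n+2}$ and $q=\big(\frac{n^2-1/4}{n^2-1}\big)^{1/2}$. Define
$$c'=c-(1-p)Ae,\qquad A'=A\big(qI+(p-q)ee^T\big).$$
For a point $u$ of the given set, $s=e\cdot A^{-1}(u-c)$ lies in $[-1,\frac1{2n}]$, and
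$$|A'^{-1}(u-c')|^2\le\frac{(s+1-p)^2}{p^2}+\frac{1-s^2}{q^2}.$$
The right side is convex in $s$ and equals $1$ at both endpoints. Finally,
$$pq^{n-1}\le\exp\Big(-\frac1{2(n+1)}+\frac3{8(n+1)}\Big)\le e^{-1/(12n)}.\qquad\square$$

## 3. The ε-Subgradient Algorithm

The inputs are a starting point $x_1$ and numbers $L,\varepsilon>0$. The algorithms are well defined under the following hypothesis.

**(H0)** The function $f$ is locally Lipschitz, $N=\{x:f(x)\le f(x_1)\}$ is bounded, and $\varepsilon<i(N)$.

The complexity bound needs two more.

**(H1)** The function $f$ is convex and $L$-Lipschitz on an open set $U$ containing the closed $\varepsilon$-neighborhood of $N$. Any two points of $N$ are joined by a geodesic in $U$ of length at most $R$, where $R\ge\varepsilon$.

**(H2)** The metric is $\rho$-analytic on $N$, and $\varepsilon\le\rho/1000$.

The statements of Sections 3.1–3.3 assume all three. There we fix $x\in N$ and an integer $k\ge1$, and put
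$$F(u)=f(\exp_xu)-f(x),\qquad\delta=2^{-k}L\varepsilon,\qquad\sigma=c_0n^{-6}k^{-8}.$$
The absolute constant $c_0\in(0,1/4]$ is chosen in the proof of Theorem 3.8, and the constants before that theorem do not depend on it.

On $\mathbb B_\varepsilon$ we have $|\nabla F|\le2L$ almost everywhere. Along lines through $0$, the function $F$ is convex and $L$-Lipschitz. It need not be convex along other lines.

### 3.1. Basic Properties

We begin with the geodesics in normal coordinates.

**Lemma 3.1.** *There is a holomorphic map $X(u,v)$ on $\{|u|,|v|<5\varepsilon\}$, real for real arguments, with $|X(u,v)|\le2|v-u|$. For $u,v\in\mathbb B_\varepsilon$ it has the following properties.*

*(a) The geodesic $z(s)$ with $z(0)=u$ and $\dot z(0)=X(u,v)$ satisfies $z(1)=v$ and $z([0,1])\subset\mathbb B_\varepsilon$. It extends holomorphically to a neighborhood of the disc $|s|\le2$, and $|z|\le10\varepsilon$ on that disc.*

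*(b) $|\operatorname{div}_uX(u,v)|\le6n$, where the divergence is Euclidean.*

*(c) $X(u,0)=-u$ and $D_vX(u,0)=G(u)^{-1}$.*

*Proof.* For complex $|z|<\rho/2$ we have $\|G(z)^{-1}\|\le2$, and Cauchy's estimate gives $\|DG(z)[p]\|\le|p|/\rho$. The geodesic equation is $\ddot z=-\Gamma_z(\dot z)$, where
$$\Gamma_z(p)=G(z)^{-1}\Big(DG(z)[p]\,p-\tfrac12\nabla_z\big(p^TG(z)p\big)\Big),\qquad|\Gamma_z(p)|\le\frac{3|p|^2}\rho.$$
Take complex initial data $z(0)=u$, $\dot z(0)=p$ with $|u|<\rho/4$ and $|p|<\rho/12$. On $[0,1]$ the solution satisfies $|\dot z|\le|p|/(1-3|p|/\rho)\le\frac43|p|$, and so it stays in $\{|z|<\rho/2\}$. Hence
$$z(1)=u+p+Q(u,p),\qquad|Q(u,p)|\le3|p|^2/\rho,$$
with $Q$ holomorphic. For $|p|\le\rho/60$ we get $|Q|\le|p|/20$. Cauchy's estimate with radius $\rho/60$ also gives $\|D_pQ\|\le1/5$ there.

For $|u|,|v|<\rho/200$, the map $p\mapsto v-u-Q(u,p)$ is therefore a contraction of $\{|p|\le\rho/60\}$ into itself. Let $X(u,v)$ be its fixed point. It is the uniform limit of the iterates starting at $0$, so it is holomorphic and real for real arguments. Also $|X|\le|v-u|+|X|/20$.

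(a) We have $z(s)=u+sX+Q(u,sX)$, and $|sX|\le8\varepsilon$ for $|s|\le2$. This gives the extension and its bound. For $s\in[0,1]$,
$$(|z|^2)''\ge2|\dot z|^2\,(1-3|z|/\rho)\ge0,$$
so the geodesic stays in $\mathbb B_\varepsilon$.

(b) Cauchy's estimate with radius $\varepsilon$ gives $\|D_uX\|\le6$.

(c) The curve $(1-s)u$ is a geodesic, so $X(u,0)=-u$ by uniqueness of the fixed point. Let $E(u,v)=\frac12X^TG(u)X$ be the energy of the geodesic in (a). The first variation formula gives
$$\nabla_uE=-G(u)X(u,v),\qquad\nabla_vE=G(v)\dot z(1).$$
In particular $\nabla_vE(u,0)=-u$. Equality of mixed derivatives yields $G(u)D_vX(u,0)=I$. □

Convexity along the geodesic in (a) gives
$$\nabla F(u)\cdot X(u,v)\le F(v)-F(u)\tag{3.1}$$
for $u,v\in\mathbb B_\varepsilon$, whenever $F$ is differentiable at $u$. Put
$$K=\{u\in\mathbb B_\varepsilon:F(u)\le\delta\},\qquad K^+=\{u\in\mathbb B_\varepsilon:F(u)\le3\delta\}.$$
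By convexity along rays, $K$ is star-shaped about $0$ and $K^+\subset3K$. Moreover $K\supset\mathbb B_{2^{-k}\varepsilon}$.

Choose $v_1,\dots,v_n\in K$ so that the matrix $V$ with these columns has maximal $|\det V|$. These vectors are used only in the analysis. By maximality and Cramer's rule,
$$|\det V|\ge(2^{-k}\varepsilon)^n,\qquad\|V^{-1}u\|_\infty\le1\quad(u\in K).\tag{3.2}$$
In particular, each row of $V^{-1}$ has norm at most $2^k/\varepsilon$.

The next lemma says that geodesics in $K^+$ move slowly in the directions in which $K$ is thin.

**Lemma 3.2.** *For all $u,v\in K^+$ we have $\|V^{-1}X(u,v)\|_\infty\le Ck^2$.*

*Proof.* By Lemma 3.1(a) and convexity, the geodesic $z$ from $u$ to $v$ stays in $K^+$. Each coordinate of $V^{-1}z(s)$ is thus bounded by $3$ on $[0,1]$, and by $10\cdot2^k$ for complex $|s|\le2$. Lemma 2.4 bounds its derivative at $0$. □

### 3.2. Approximation of the ε-subdifferential

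We store the information given by the subgradients in an ellipsoid in $T_xM$. Let $e_1,\dots,e_n$ be the standard basis.

**Definition 3.3.** An ellipsoid $\mathcal E=c+A\mathbb B_1$ is *admissible* if it contains $0,v_1,\dots,v_n$. It is *short* if the $2n$ points $c\pm\frac1{2n}Ae_i$ lie in $\mathbb B_\varepsilon$. A *trial vector* for $\mathcal E$ is $a=c+A\zeta$, with $\zeta$ uniform in $\mathbb B_{1/(2n)}$.

If $\mathcal E$ is short, then $|c|\le\varepsilon$ and $|Ae_i|\le2n\varepsilon$, so $|a|\le2\sqrt n\,\varepsilon$. Consequently
$$2\sigma|a|\le\varepsilon.\tag{3.3}$$
In the rest of this subsection, $\mathcal E$ is a fixed admissible and short ellipsoid and $a$ is a trial vector for it.

**Lemma 3.4.** *There is an absolute constant $C_1$ such that, for $v\in K$, $0<t\le2\sigma$ and $\alpha<\beta\le3\delta$,*
$$\mathbb E\Big[-\nabla F(ta)\cdot X(ta,v)\;\mathbf 1_{\{\alpha\le F(ta)\le\beta\}}\Big]\le\frac{C_1n^3k^2(\beta-\alpha)}t.$$

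*Proof.* Let $H=\min\{(\beta-F)_+,\beta-\alpha\}$ on $\mathbb B_\varepsilon$. This function is Lipschitz and vanishes outside $K^+$. Almost everywhere, $\nabla H=-\mathbf 1_{\{\alpha\le F\le\beta\}}\nabla F$. Consider the Lipschitz vector field
$$Y(\zeta)=H(ta)\,A^{-1}X(ta,v),\qquad a=c+A\zeta.$$
Admissibility gives $|A^{-1}v_i|\le2$. Expanding $X$ in the basis $(v_i)$ and using Lemma 3.2, we obtain $|Y|\le Cnk^2(\beta-\alpha)$.

The ratio of surface area to volume for $\mathbb B_{1/(2n)}$ is $2n^2$. The divergence theorem therefore gives
$$\mathbb E\operatorname{div}Y\le Cn^3k^2(\beta-\alpha).$$
On the other hand, the trace is invariant under conjugation by $A$, so
$$\operatorname{div}Y=t\,\nabla H(ta)\cdot X(ta,v)+t\,H(ta)\operatorname{div}_uX(ta,v).$$
By Lemma 3.1(b), the last term is at most $6n(\beta-\alpha)$ in absolute value. □

When $F(\sigma a)>2\delta$, Algorithm 1 finds an element of $\partial_\varepsilon f(x)$ on the ray through $a$.

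---
**Algorithm 1.** A new subgradient; $w=\mathit{Sample}(x,k,a)$.

1. Draw $\lambda$ uniformly from $(\delta,2\delta)$.
2. Starting from $[t_-,t_+]=[0,\sigma]$, bisect $k$ times, keeping $F(t_-a)\le\lambda<F(t_+a)$.
3. Draw $t$ uniformly from the next interval, $[t_+,\,t_++2^{-k}\sigma]$.
4. Put $y=\exp_x(ta)$ and return $w=d\exp_x^{-1}(y)\,g(y)$.
---

**Lemma 3.5.** *Run Algorithm 1 on the event $F(\sigma a)>2\delta$. Almost surely on this event,*
$$\delta\le F(ta)\le3\delta,\qquad2^{1-k}\sigma\le t\le2\sigma,$$
$$w=G(ta)^{-1}\nabla F(ta),\qquad w\cdot a=\nabla F(ta)\cdot a\ge\delta.$$
*The conditional density of $t$ given $a$ satisfies, almost everywhere,*
$$p(t\mid a)\le\delta^{-1}\,\big(\nabla F(ta)\cdot a\big)\,\mathbf 1_{\{\delta\le F(ta)\le3\delta\}}.\tag{3.4}$$

*Proof.* Put $\varphi(t)=F(ta)$ and $\tau=2^{-k}\sigma$. For $t\in[t_+,t_++\tau]$, convexity gives
$$\varphi'(t)\ge\frac{\varphi(t_+)-\varphi(t_-)}\tau>0\tag{3.5}$$
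wherever the derivative exists. Together with (3.3), this yields
$$\delta<\varphi(t)\le\lambda+2\tau L|a|\le3\delta.$$
Hence $t\ge\delta/(L|a|)\ge2^{1-k}\sigma$. Clearly $t\le2\sigma$.

Given $a$, the bisection can end in a particular interval $[t_-,t_+]$ only if $\varphi(t_-)\le\lambda<\varphi(t_+)$. For an interval that can occur, this has probability at most $(\varphi(t_+)-\varphi(t_-))/\delta$. Distinct final intervals lead in Step 3 to intervals with disjoint interiors. Thus (3.5) gives $p(t\mid a)\le\varphi'(t)/\delta$ on the support of $p$, which proves (3.4).

For each fixed $t>0$ the vector $ta$ has a density. By Fubini's theorem, the sampled point almost surely avoids the null set where $f$ is not differentiable or $g\ne\operatorname{grad}f$. So $w$ is the coordinate vector $G^{-1}\nabla F$ of the gradient. By the Gauss lemma and convexity,
$$w\cdot a=\nabla F(ta)\cdot a=\varphi'(t)\ge\varphi(t)/t\ge\delta.\qquad\square$$

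We now show that a given point of $K$ is unlikely to be cut off by $w$.

**Lemma 3.6.** *There is an absolute constant $C_2$ such that, for each fixed $v\in K$,*
$$\mathbb P\big(F(\sigma a)>2\delta\ \text{ and }\ w\cdot v>w\cdot a\big)\le C_2n^3k^7\sigma.$$

*Proof.* Call this event $\mathcal A$. On $\mathcal A$ define
$$h(s)=\frac{\nabla F(ta)\cdot X(ta,sv)}{\nabla F(ta)\cdot a}.$$
By Lemmas 3.1(c) and 3.5,
$$h(0)=-t\ge-2\sigma,\qquad h'(0)=\frac{w\cdot v}{w\cdot a}>1.\tag{3.6}$$
For $s\in[0,1]$ we have $sv\in K$ and $F(ta)\ge\delta$. Hence $h(s)\le0$ by (3.1).

Put $\bar h(s)=\mathbb E[h(s)\mathbf 1_{\mathcal A}]$. The functions $h$ are holomorphic and uniformly bounded on $|s|<5$, so $\bar h$ is holomorphic there. For $|s|\le2$,
$$|\bar h(s)|\le2L\cdot6\varepsilon/\delta=12\cdot2^k.$$

On $[0,1]$ there is a much better bound. Since $h\le0$ there, and since the density (3.4) cancels the denominator of $h$,
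$$|\bar h(s)|\le\frac1\delta\int_{2^{1-k}\sigma}^{2\sigma}\mathbb E\Big[-\nabla F(ta)\cdot X(ta,sv)\,\mathbf 1_{\{\delta\le F(ta)\le3\delta\}}\Big]\,dt.$$
Here the expectation is over $a$ alone. We could drop the restriction to $\mathcal A$ because the integrand is nonnegative by (3.1). Lemma 3.4 now gives $|\bar h|\le Cn^3k^3$ on $[0,1]$.

By Lemma 2.4, $|\bar h''|\le m:=Cn^3k^7$ on $[0,1]$. Taylor's formula and (3.6) give
$$0\ge\bar h(4\sigma)\ge-2\sigma\,\mathbb P(\mathcal A)+4\sigma\,\mathbb P(\mathcal A)-8\sigma^2m.$$
Therefore $\mathbb P(\mathcal A)\le4\sigma m$. □

**Remark 3.7.** The second identity in (3.6) uses the particular transport chosen in [10]. By Lemma 3.1(c), $d\exp_x^{-1}(y)g$ is exactly the gradient at $x$ of the minorant $f(y)+\langle g,\exp_y^{-1}(\cdot)\rangle$ of $f$. Parallel transport does not have this property in general.

### 3.3. Descent Directions

Algorithm 2 looks for a step which lowers $f$ by at least $\delta$.

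---
**Algorithm 2.** A descent step; $\mathit{Descent}(x,k)$.

Start with $\mathcal E=c+A\mathbb B_1$, where $c=0$ and $A=\varepsilon I$. Perform at most $T=40n^2k$ rounds of the following form.

1. If one of the points $a=c\pm\frac1{2n}Ae_i$ has $|a|>\varepsilon$, replace $\mathcal E$ by $\operatorname{Cut}(\mathcal E,a)$ and end the round.
2. Draw a trial vector $a$. If $F(\sigma a)\le-\delta$, return $\exp_x(\sigma a)$ and report *success*.
3. If $F(\sigma a)>2\delta$, compute $w=\mathit{Sample}(x,k,a)$ and, unless $w=0$, replace $\mathcal E$ by $\operatorname{Cut}(\mathcal E,w)$.

If no round succeeds, report *failure*.

---

Each run uses $O(n^2k^2)$ units of work.

**Theorem 3.8.** *For a suitable absolute constant $c_0$, there is an absolute constant $C_3\ge1$ with the following property. Put $\Lambda_k=C_3n^9k^{10}$. If $\min_{\mathbb B_\varepsilon}F\le-\Lambda_k\delta$, then Algorithm 2 succeeds with probability at least $3/4$.*

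*Proof.* Take $c_0=\min\{1/4,\,1/(320C_2)\}$. Choose $C_3$ so that $\Lambda_k\ge1+48C_1n^3k^2/\sigma$ for all $n$ and $k$.

*Admissibility is rarely lost.* The first ellipsoid is admissible. A cut in Step 1 preserves admissibility, by Lemma 2.5, because $a\cdot u\le a\cdot a$ for all $u\in\mathbb B_\varepsilon$.

Condition on the history before a round which reaches Step 2 with an admissible ellipsoid. That ellipsoid is short. A cut in Step 3 almost surely keeps $0$, since $w\cdot a>0$. By Lemmas 2.5 and 3.6, the round loses one of $v_1,\dots,v_n$ with probability at most $C_2n^4k^7\sigma$. So admissibility is lost during the run with probability at most
$$TC_2n^4k^7\sigma=40C_2c_0\le1/8.$$

*Few rounds are idle.* Call a round *idle* if it reaches Step 2 with an admissible ellipsoid and finds $-\delta<F(\sigma a)\le2\delta$. Let $v^*\in K$ minimize $F$ on $\mathbb B_\varepsilon$. In an idle round, (3.1) gives almost surely
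$$-\nabla F(\sigma a)\cdot X(\sigma a,v^*)\ge(\Lambda_k-1)\delta.$$
Apply Lemma 3.4 with $t=\sigma$, $\alpha=-\delta$ and $\beta=2\delta$. The conditional probability that a round is idle is at most
$$\frac{3C_1n^3k^2}{\sigma(\Lambda_k-1)}\le\frac1{16}.$$
The expected number of idle rounds is thus at most $T/16$. There are $T/2$ or more of them with probability at most $1/8$.

*Few cuts are possible.* An admissible ellipsoid satisfies $|A^{-1}v_i|\le2$. Hadamard's inequality and (3.2) give
$$|\det A|\ge2^{-n}|\det V|\ge(2^{-k-1}\varepsilon)^n.$$
By Lemma 2.5, a run whose last ellipsoid is admissible makes at most $12n^2(k+1)\log2<T/2$ cuts.

Suppose that a run fails and never loses admissibility. Almost surely, each of its $T$ rounds either makes a cut or is idle, so more than $T/2$ are idle. The probability of failure is therefore at most $1/8+1/8$. □

### 3.4. The Minimization Algorithm

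As in [10], we lower the tolerance when descent can no longer be found.

---
**Algorithm 3.** Minimization; input $x_1,L,\varepsilon$.

For $k=1,2,\dots$ perform the following stage.

1. Draw $u$ uniformly from the ball of radius $\varepsilon$ in $T_{x_k}M$. Put $x=\exp_{x_k}u$ if this point has a smaller value than $x_k$, and $x=x_k$ otherwise.
2. Call $\mathit{Descent}(x,k)$ repeatedly, replacing $x$ by the returned point after each success. Stop when the failures in this stage outnumber its successes by $k$.
3. Put $x_{k+1}=x$.
---

**Theorem 3.9.** *(i) Under (H0), every stage of Algorithm 3 is finite. Almost surely, every accumulation point of $(x_k)$ is a local minimizer of $f$, and hence stationary.*

*(ii) Under (H0)–(H2), for every $k\ge1$,*
$$\mathbb E\big[f(x_{k+1})-\min f\big]\le Cn^9k^{10}\,2^{-k}LR,$$
*and the expected work of the first $k$ stages is at most $C(R/\varepsilon)n^{11}k^{13}$. In particular, for every $\eta\in(0,1)$, a point with expected error at most $\eta LR$ is obtained with expected work*
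$$O\Big(\frac R\varepsilon\,n^{11}\log^{13}\frac n\eta\Big).$$

*Proof.* (i) The values of $f$ never increase, so all iterates lie in the compact set $N$. Each success in stage $k$ lowers $f$ by at least $\delta_k=2^{-k}L\varepsilon$. The number $S_k$ of successes is therefore finite, and the stage ends after $2S_k+k$ calls of Algorithm 2.

Fix a countable base of nonempty open subsets of $M$, and let $O$ belong to it. Whenever $O\subset B(x_k,\varepsilon)$, the point drawn in Step 1 lies in $O$ with conditional probability at least some $p_O>0$. This holds because the Jacobians of the maps $\exp_x$, $x\in N$, are uniformly bounded on balls of radius $\varepsilon$. By the conditional Borel–Cantelli lemma, almost surely every basic set contained in infinitely many of the balls $B(x_k,\varepsilon)$ is hit.

On this event let $\bar x$ be an accumulation point. Then $f(\bar x)=\inf_kf(x_k)$. Suppose that $f(y)<f(\bar x)$ for some $y\in B(\bar x,\varepsilon/2)$. Choose a basic set $O\subset B(\bar x,\varepsilon/2)$ on which $f<f(\bar x)$. It is hit in some stage $k$, so $f(x_{k+1})<f(\bar x)$, a contradiction.

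(ii) Put $\Delta_k=f(x_k)-\min f$. By (H1), $\Delta_k\le LR$. During stage $k$, call the current point $x$ *high* if
$$f(x)-\min f>\Lambda_k2^{-k}LR=\Lambda_k\delta_kR/\varepsilon.$$
Join a high point to a minimizer by a geodesic as in (H1), and follow a fraction $\varepsilon/R$ of it. Convexity shows that $\min_{\mathbb B_\varepsilon}F\le-\Lambda_k\delta_k$. By Theorem 3.8, a call at a high point succeeds with conditional probability at least $3/4$.

Let $Z_j$ be the number of failures minus the number of successes after $j$ calls in the stage. Since $\frac14\cdot3+\frac34\cdot\frac13=1$, the process $3^{Z_j}$ is a supermartingale when stopped at the end of the stage or at the first point that is not high. If $x_{k+1}$ is high, then all earlier points of the stage are high, and the stopped process reaches $3^k$. This has probability at most $3^{-k}$. Hence
$$\mathbb E\Delta_{k+1}\le(\Lambda_k2^{-k}+3^{-k})LR\le2\Lambda_k2^{-k}LR,$$
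which is the error bound.

It follows that $\mathbb E\Delta_k\le4\Lambda_k2^{-k}LR$ for every $k\ge1$. Since $S_k\le\Delta_k/\delta_k$, we get $\mathbb ES_k\le4\Lambda_kR/\varepsilon$. The expected work of stage $k$ is at most
$$Cn^2k^2\,(2\mathbb ES_k+k)\le C(R/\varepsilon)\,n^{11}k^{12}.$$
Summing over the stages gives the work bound. For the last assertion, take $k=\lceil C\log(n/\eta)\rceil$ with $C$ large enough. □

## 4. Examples

It remains to verify the analyticity hypothesis.

**Proposition 4.1.** *(a) If $M$ and its metric are real analytic and $N$ is compact, then the metric is $\rho$-analytic on $N$ for some $\rho>0$.*

*(b) If $M$ is locally symmetric with sectional curvature in $[-\kappa^2,\kappa^2]$, where $\kappa>0$, one may take $\rho=\min\{i(N),1/(2\kappa)\}$.*

*Proof.* (a) The matrix $G(z)$ is jointly real analytic in $z$ and in the orthonormal frame defining the coordinates, and it equals $I$ at $z=0$. So a common radius works for all frames near a given one. The orthonormal frames over $N$ form a compact set, and $i(N)>0$.

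(b) Let $J_z=\mathrm{Rm}(\cdot,z)z$ be the Jacobi operator. It is symmetric and quadratic in $z$, and $\|J_z\|\le\kappa^2|z|^2$ for real $z$. The curvature tensor is parallel, so the Jacobi equation gives
$$G(z)=S(z)^2,\qquad S(z)=\sum_{j\ge0}\frac{(-J_z)^j}{(2j+1)!}.$$
This series is entire. For real $p,q$ we have
$$J_{p+iq}=J_p-J_q+\tfrac i2\,(J_{p+q}-J_{p-q}),$$
so $\|J_z\|\le2\kappa^2|z|^2$ for complex $z$. If $|z|\le1/(2\kappa)$, then $\|S-I\|\le1/10$, and hence $\|G-I\|\le1/2$. □

### 4.1. Symmetric spaces of nonpositive curvature

Here a bound on the distance to a minimizer can replace the bound on the level set.

**Corollary 4.2.** *Let $M$ be a simply connected symmetric space with sectional curvature in $[-\kappa^2,0]$, where $\kappa>0$. Let $f$ be convex and $L$-Lipschitz on $M$, with a minimizer within distance $D>0$ of $x_1$. Given $L,D,\kappa$ and $\eta\in(0,1)$, one can find a point with expected error at most $\eta LD$ using expected work*
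$$O\big((1+\kappa D)\,n^{11}\log^{13}(n/\eta)\big).$$

*Proof.* Put $\tilde f=f+2L\,(\operatorname{dist}(\cdot,x_1)-D)_+$. This function is convex and $3L$-Lipschitz, it majorizes $f$, and it has the same minimum value. A call to its oracle needs one call to that of $f$ and one evaluation of the logarithm map, which we count in the same unit of work.

The level set of $\tilde f$ through $x_1$ lies in the closed ball of radius $2D$ about $x_1$. By Proposition 4.1, (H0)–(H2) hold for $\tilde f$ with
$$U=M,\qquad R=4D,\qquad\varepsilon=\min\{D,\,1/(2000\kappa)\}.$$
Apply Theorem 3.9 with accuracy $\eta/12$. □

### 4.2. Positive-definite matrices

Let $P(m)$ be the space of positive-definite $m\times m$ matrices, with the metric $\langle A,B\rangle_P=\operatorname{tr}(P^{-1}AP^{-1}B)$. It is a simply connected symmetric space. An orthonormal pair $A,B$ at the identity has sectional curvature $-\frac14\|AB-BA\|_F^2\in[-1,0]$. Thus $\varepsilon=1/2000$ satisfies (H2) on every product $P(m)^\ell$.

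Given data $p\in P(m)^\ell$, a weight $\lambda>0$ and $q\in\{1,2\}$, consider
$$f(u)=\sum_{i=1}^\ell\operatorname{dist}(p_i,u_i)^q+\lambda\sum_{i=1}^{\ell-1}\operatorname{dist}(u_i,u_{i+1}).$$
The case $q=2$ is the denoising problem of [10, Section 4]. Both functions are convex, since the distance is jointly convex on a Hadamard manifold.

Start at $x_1=p$ and put $R=\max\{1,2f(p)^{1/q}\}$. The level set lies within distance $R/2$ of $p$, and (H1) holds with $U=B(p,R)$ and $L=2R+(1+2\lambda)\sqrt\ell$. By Theorem 3.9, expected error $\eta LR$ is reached with expected work polynomial in $m$, $\ell$, $R$ and $\log(1/\eta)$.
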